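# Optimal Use of Input Data in Rare-Event Estimation: An Oracle Inequality for Resampling Without Replacement in Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a rare-event probability for a monotone system that receives $n$ i.i.d. real inputs from each of $d$ independent streams, given $N\ge n$ observations per stream. For arbitrary input distributions, we prove that driving the system with data sampled without replacement has mean relative error at most $C\{\varepsilon+(n\log(eN)/N)^{2/3}\}$. Here $\varepsilon$ is the smallest relative margin that any procedure can certify from the same data, even if it knows the input densities up to a factor $1\pm\delta$. The constant $C$ depends only on $d$ and $\delta$. As a consequence, when $n\log N=o(N)$ and the class of inputs is open under such density perturbations, consistent estimation over the class is possible exactly when one failure scenario planted in the data is undetectable throughout the class. The remainder term can be dropped for i.i.d. sums with finite variance and a threshold at least $(\log en)^{2/3}$ standard deviations above the mean. We also show that the empirical plug-in estimator has no such guarantee, and that two-point lower bounds can miss the difficulty of the problem.

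## 1. Introduction.

A probability of ruin, overflow or breakdown is usually computed from input distributions that were themselves fitted to data. Its error can be large however accurately the simulation is run. Huang, Lam and Liu [13] examined this issue for the probability that an i.i.d. sum exceeds a high level. They proved that truncating the input tail does far more damage for regularly varying inputs than for light-tailed ones, and derived heuristic data requirements from this. In their experiments, log-normal inputs could be harder than some power-law inputs, and generalized Pareto fitting was only a partial remedy.

These findings concern particular estimators, tail classes and systems. They lead to two questions about the estimation problem itself:

1. *Is there one estimator that works, for every input tail, whenever any method does?*
2. *What property of the system and its inputs determines how much data is needed?*

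We answer both for monotone systems with independent real inputs, when the data size $N$ and the number $n$ of inputs per stream satisfy $n\log N=o(N)$. Such systems include sums, finite-horizon ruin, waiting times in first-come-first-served queues, project networks and coherent reliability systems. A competing method is required to tolerate small bounded changes in the input densities.

For Question 1, it suffices to feed the system with data drawn *without replacement*. We compare this estimator with an oracle that is handed the true distribution and only has to rule out nearby distributions with a larger rare-event probability. Theorem 1 bounds the mean relative error of the estimator by a constant times the oracle's margin, plus a remainder that depends only on $n$ and $N$. Both use the same data, and the constant does not depend on the system, the tails or the rarity of the event.

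For Question 2, draw the inputs of one run conditionally on the rare event, and put them at random positions in an ordinary data set. The data size is adequate when this insertion is undetectable. Theorem 3 shows that, over a class of inputs that is open under bounded density perturbations, this condition is necessary and sufficient for the existence of a consistent estimator. It gives a general form to the explanation in [13], which traces the light versus heavy tail dichotomy to the way the event occurs. One big jump can be hidden only among other big jumps, whereas many small shifts can be hidden in the fluctuation of a sample mean.

The estimator is classical. It is a U-statistic [12], and has minimum variance among estimators that are unbiased for all distributions [11]. Related sample-reuse estimators have been studied for ruin [10, 5] and reliability [9], and U-statistics of growing order are analyzed in [16]. Our comparison includes all estimators, in particular the biased ones that result from fitting a tail. Relative errors of bootstrap tail approximations for sample means are studied in [19, 21], and confidence bands for simulation output distributions in [4].

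The closest optimality results concern linear functionals. For these, two-point lower bounds are tight under convexity assumptions [8, 18], and instance-wise optimal procedures are known for a mean [6, 7]. Our target is a polynomial of unbounded degree in the input distribution, and Theorem 5 shows that two-point bounds are not tight for it. We use the standard second-moment method for mixtures of alternatives [14], and the familiar fact that a normalized count is the likelihood ratio of a planted model (see, e.g., [1]). The main new step is the choice of mixture. It is a random walk whose increments are signed failure scenarios, stopped when the rare-event probability has moved by slightly more than the oracle's margin. The stopping rule itself makes the walk undetectable.

Section 2 gives the setting and the main theorems. Section 3 derives their consequences for data requirements. The theorems are proved in the appendix. We write $\mathrm{TV}$ for total variation distance and $(v)_k=v(v-1)\cdots(v-k+1)$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and $\delta$ and may change from line to line.

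## 2. Setting and Theory.

A *scenario* is an array $x\in\mathbb R^{d\times n}$, with one row per input stream. A *system* is a measurable function $h:\mathbb R^{d\times n}\to[0,1]$, giving the probability of the rare event in that scenario. It is *monotone* if it is nondecreasing in every entry. A stream that acts in the opposite direction, such as interarrival times, is included by changing its sign.

For $G=(G_1,\dots,G_d)$, let $p(G)$ be the expectation of $h$ when the entries are independent and those in row $s$ have law $G_s$. The true input distribution is $F$, and we assume $p=p(F)>0$. The data form a $d\times N$ array of the same kind, with $N\ge n$. Its law under $G$ is $P_G$. Put

$$\rho=n/N,\qquad r_N=\big(\rho\log(eN)\big)^{2/3}.$$

### 2.1. The Estimator and the Planted Scenario.

A *placement* is a choice of an ordered $n$-tuple of distinct positions in each row of the data. The estimator $U_N$ is the average of $h$ over all placements. It is the limit of a simulation in which no run uses an observation twice. As in [13], we disregard Monte Carlo error.

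Let $Q$ be the law of a failure scenario, that is, the law with density $h/p$ relative to the scenario law under $F$. Define the *planted law* $P_F^*$ by drawing data from $P_F$, choosing a uniform placement, and overwriting it with an independent scenario from $Q$. Averaging the density over placements gives $dP_F^*/dP_F=U_N/p$. Hence

$$E_F\left|\frac{U_N}{p}-1\right|=2\Delta_N(F),\qquad\text{where }\Delta_N(F):=\mathrm{TV}(P_F^*,P_F).\tag{1}$$

### 2.2. The Oracle Benchmark.

Fix $\delta\in(0,1)$ and let

$$\mathcal N_\delta(F)=\{G:\ G_s\ll F_s\text{ and }|dG_s/dF_s-1|\le\delta\text{ for all }s\}.$$

These distributions have the same support as $F$ and the same tails up to a factor $1\pm\delta$.

Call $\varepsilon\ge0$ an *attainable margin* if some test $\phi$, a function of the data with values in $[0,1]$, satisfies

$$E_G\phi\ge E_F\phi+\tfrac13\quad\text{for all }G\in\mathcal N_\delta(F)\text{ with }p(G)>(1+\varepsilon)p.\tag{2}$$

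The test may depend on $F$. Let $\varepsilon_N(F)$ be the infimum of the attainable margins.

This quantity bounds the accuracy of every estimator $\hat p$. For $t\le1/2$,

$$\inf_{G\in\mathcal N_\delta(F)}P_G\big(|\hat p/p(G)-1|\le t\big)\ge\tfrac23\quad\Longrightarrow\quad\varepsilon_N(F)\le4t.\tag{3}$$

Indeed, take $\phi=I(\hat p>(1+t)p)$ and note that $(1+t)/(1-t)\le1+4t$.

The same test applies to upper confidence bounds. If a bound has coverage at least $2/3$ on $\mathcal N_\delta(F)$, and is at most $(1+t)p$ with probability at least $2/3$ under $F$, then $\varepsilon_N(F)\le t$.

### 2.3. Monotone Systems.

**Theorem 1 (Oracle inequality for monotone systems).** *For every monotone system, every $F$ with $p(F)>0$, and all $N\ge n$,*

$$E_F\left|\frac{U_N}{p(F)}-1\right|=2\Delta_N(F)\le C\big(\varepsilon_N(F)+r_N\big),$$

*where $C$ depends only on $d$ and $\delta$.*

No density, moment or tail condition is imposed. The remainder $r_N$ does not involve $p$. It tends to zero when $n\log N=o(N)$, and is $o(\sqrt{n/N})$ when $n\log^4N=o(N)$.

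The theorem is also a lower bound for all procedures. Any statistic that detects the planted scenario bounds $\Delta_N(F)$ from below. By (3), it then limits every estimator that is accurate on $\mathcal N_\delta(F)$, including one that is told the tail index.

### 2.4. Systems Without Monotonicity.

Theorem 1 rests on a result for arbitrary systems. Partition the input space of each stream into finitely many cells, $J$ in total. Let $\lambda_j$ be the expected number of observations in cell $j$ under $F$. The *label* of an observation is the cell that contains it.

**Theorem 2 (Oracle inequality on a finite partition).** *Let $h$ be any system with $p(F)>0$, let $N\ge n$, and suppose $\sum_j\lambda_j^{-2}\le1$. Then $\bar U_N=E_F[U_N\mid\text{all labels}]$ satisfies*

$$E_F\left|\frac{\bar U_N}{p(F)}-1\right|\le C\big(\varepsilon_N(F)+\rho\sqrt J\big).$$

If the inputs take finitely many values and these are the cells, then $\bar U_N=U_N$. For monotone systems we will find a partition on which $\bar U_N$ is close to $U_N$. The next example shows that some structural assumption is needed.

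**Example 1.** Let $d=1$ and $n=2$. Let $F$ be uniform on the $J$ vertices of a $k$-regular graph, and let $h$ indicate adjacency. For arbitrarily large $k$ there are such graphs with $J$ arbitrarily large and all nontrivial eigenvalues at most $2\sqrt k$ [15]. Then $p(G)/p\le1+2/\sqrt k$ on $\mathcal N_\delta(F)$, so $\varepsilon_N(F)\le2/\sqrt k$. However, $U_N=0$ with probability at least $1-N^2k/J$.

## 3. From the Oracle Inequality to Data Requirements.

### 3.1. A Necessary and Sufficient Condition.

Consider a sequence of monotone systems indexed by $k$, with $d$ fixed, targets $p_k$ and sizes $n_k\le N_k$. Let $\mathcal C$ be a class of sequences $(F_k)$ with $p_k(F_k)>0$. Call $\mathcal C$ *open* if, for each member $(F_k)$, there is a $\delta\in(0,1)$ such that every sequence with $G_k\in\mathcal N_\delta(F_k)$ is also a member. An example is the class of sequences whose densities relative to a given distribution are bounded away from zero and infinity, uniformly in $k$.

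**Theorem 3 (Criterion for reliable estimation).** *Suppose that $\mathcal C$ is open and $r_{N_k}\to0$. The following are equivalent:*

1. *Some estimator has relative error $o_P(1)$ along every member of $\mathcal C$.*
2. *The estimator $U_{N_k}$ has this property.*
3. *$\Delta_{N_k}(F_k)=o(1)$ for every member of $\mathcal C$.*

*If $a_k\to0$ and $r_{N_k}=O(a_k)$, the equivalence also holds with $O_P(a_k)$ and $O(a_k)$ in place of $o_P(1)$ and $o(1)$.*

### 3.2. Sums of I.I.D. Variables.

We return to the problem of [13], where $d=1$ and $p=P(S_n>\gamma)$ for $S_n=X_1+\dots+X_n$.

**Theorem 4 (No remainder for sums).** *Suppose $F$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Let $\gamma\ge n\mu+\sigma\sqrt n\,(\log en)^{2/3}$ and $p>0$. Then, for all $N\ge n$,*

$$\varepsilon_N(F)\ge c\min\left\{1,\frac{\gamma-n\mu}{\sigma\sqrt N}\right\}\qquad\text{and}\qquad E_F\left|\frac{U_N}p-1\right|\le C\,\varepsilon_N(F).$$

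The next two examples use standard asymptotics to evaluate the planting criterion. In both, $F$ is fixed, $\gamma=bn$ with $b>\mu$, and $n\to\infty$.

**Example 2 (Heavy tails).** Suppose $\bar F=1-F$ is regularly varying with index $-\alpha<-2$, and some absolute moment of order above two is finite. Then $\Delta_N\to0$ if and only if $Np/n\to\infty$.

Sufficiency follows from Hoeffding's bound $\operatorname{Var}(U_N)\le\rho p$ [12]. For necessity, put $u=(b-\mu)n/2$. By the one-big-jump asymptotics [17], $p\asymp n\bar F(u)$, and the planted scenario has an entry above $u$ with probability tending to one. If $N\bar F(u)$ stays bounded, ordinary data have no such entry with probability bounded away from zero.

**Example 3 (Light tails).** Suppose $F$ is non-lattice, its logarithmic moment generating function $\psi$ is finite near zero, $\psi'(\theta^*)=b$, and $\psi(2\theta^*)<\infty$. Then $\Delta_N\to0$ if and only if $N/n^2\to\infty$. This scale is also noted in [20].

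For necessity, planting raises the sum of the data by order $n$, against fluctuations of order $\sqrt N$. For sufficiency, the density of $k\ge1$ coordinates under $Q$ is $P(S_{n-k}>\gamma-y)/p$, where $y$ is their sum. Exponential tilting and the Berry–Esseen inequality bound the numerator by a constant times $(n-k+1)^{-1/2}e^{(n-k)\psi(\theta^*)-\theta^*(\gamma-y)}$. Also $p\asymp n^{-1/2}e^{n\psi(\theta^*)-\theta^*\gamma}$ by [2]. The density therefore has second moment at most $A^k$, with $A=A(F,b)$. Two random placements share $k$ positions with probability at most $(n^2/N)^k/k!$, so $\operatorname{Var}(U_N/p)\le e^{An^2/N}-1$.

### 3.3. Empirical Distributions and Two-Point Bounds.

The estimator considered in [13] is $p(\hat F_N)$, where $\hat F_N$ is the empirical distribution. It corresponds to sampling with replacement. The next result shows that it cannot replace $U_N$ in Theorem 1, and that the benchmark cannot be reduced to tests against one alternative at a time.

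**Theorem 5 (Two separations).** *For every $t\in(0,1)$, each of the following occurs for some monotone system with $d=1$, $F$ uniform on $(0,1)$, and some $N$ with $r_N\le t$.*

*(a) $\varepsilon_N(F)\le t$ and $\Delta_N(F)\le t$, but $p(\hat F_N)\ge p/t$ with probability at least $1-t$.*

*(b) Every $G\in\mathcal N_\delta(F)$ with $\mathrm{TV}(P_G,P_F)\le1-t$ satisfies $|p(G)/p-1|\le t$, but $\Delta_N(F)\ge1-t$.*

For small $t$, Theorem 1 gives $\varepsilon_N(F)\ge c$ in case (b). No estimator is then accurate on the neighborhood, although each alternative that matters is easily distinguished from $F$.

### 3.4. Scope of the Results.

The comparison is with methods that remain valid on $\mathcal N_\delta(F)$. A correctly specified parametric model excludes most of this neighborhood and can do better. At a single $F$, Theorem 1 bounds $\Delta_N(F)$ by the margin, and we do not claim the reverse inequality. We also do not know whether $r_N$ can be removed for general monotone systems.

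## Appendix. Proofs.

We first prove two lemmas, one on linear statistics of the failure scenario and one on shifted Poisson laws. We then prove Theorem 2 using the stopped random walk. Theorem 1 follows by constructing a suitable partition, and the remaining theorems come last.

We use the following standard facts (see, e.g., [3] for the variance and information inequalities).

- $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.
- Lévy's inequality: partial sums $Y_k$ of independent symmetric variables satisfy $P(\max_{k\le m}Y_k>t)\le P(|Y_m|>t)$ for $t\ge0$.
- The Efron–Stein inequality: a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_iE\operatorname{Var}_iZ$, where $\operatorname{Var}_i$ is the variance in the $i$th variable alone.
- If $Y$ is Poisson with mean $t$, then $\operatorname{Var}g(Y)\le tE(g(Y+1)-g(Y))^2$. If $t$ is an integer, then $P(Y\le t)\ge1/2$.

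Fix an attainable margin $\varepsilon$ and a test $\phi$ satisfying (2), and put $\eta_0=\varepsilon+\rho$. It suffices to prove Theorems 1, 2 and 4 with $\varepsilon$ in place of $\varepsilon_N(F)$.

### A.1. Linear Statistics of the Scenario.

A function $f$ on the inputs means a tuple $(f_1,\dots,f_d)$, one function per stream. Write $F_s(f)=\int f_s\,dF_s$ and $F(f)=\sum_sF_s(f)$, and define

$$\langle f,g\rangle=NF(fg),\qquad\|f\|^2=\langle f,f\rangle,\qquad\|f\|_*=\|f\|+\|f\|_\infty.$$

For a scenario $x$, let $\Pi(f)=\sum_{s,i}f_s(x_{s,i})$ and $D(f)=\Pi(f)-nF(f)$. We write $\Pi(A)$ for the number of entries in a set $A$.

Let $G^f$ have densities $e^{f_s}/F_s(e^f)$ relative to $F_s$. Then $G^f\in\mathcal N_\delta(F)$ whenever $\|f\|_\infty\le\delta/4$. For $\|f\|_\infty\le1$ we have $\log F_s(e^f)\le F_s(f)+F_s(f^2)$, and therefore

$$\frac{p(G^f)}p\ge e^{-\rho\|f\|^2}E_Qe^{D(f)},\qquad\mathrm{KL}(P_F\,\|\,P_{G^f})\le\|f\|^2.\tag{4}$$

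**Lemma 1.** *For every bounded $f$ and every event $H$ of the scenario,*

$$E_QD(f)^2\le C\eta_0\|f\|_*^2,\qquad\big|E_Q[D(f);H^c]\big|\le C\big(\eta_0+Q(H)\big)\|f\|_*.$$

*In particular, if $NF(A)\le C$, then $Q(\Pi(A)\ge1)\le C\eta_0$.*

*Proof.* By scaling, assume $\|f\|_*=\delta/4$. By (4), $\mathrm{TV}(P_F,P_{G^{\pm f}})<1/3$. So (2) forces $p(G^{\pm f})\le(1+\varepsilon)p$, and (4) gives

$$E_Qe^{\pm D(f)}\le(1+\varepsilon)e^\rho\le1+3\eta_0.$$

Hence $|E_QD(f)|\le3\eta_0$ and $E_QD(f)^2\le6\eta_0$. Cauchy–Schwarz gives $|E_Q[D(f);H]|\le\sqrt{6\eta_0Q(H)}$, which proves the second bound. For the last claim, use $Q(\Pi(A)\ge1)\le nF(A)+E_QD(I_A)$. $\square$

### A.2. Overlap of Shifted Poisson Laws.

**Lemma 2.** *Let $\lambda>0$ and $0<\rho\le1/8$. For an integer $v\ge0$, let $L_v$ be the density of $v+\mathrm{Poisson}((1-\rho)\lambda)$ relative to $\mathrm{Poisson}(\lambda)$. Then, under $\mathrm{Poisson}(\lambda)$,*

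$$E[L_vL_w]\le(1+36\rho^2)\exp\left\{\frac{(v-\rho\lambda)(w-\rho\lambda)}\lambda\right\}.$$

*Proof.* Put $a=1-\rho$, so that $L_w(y)=e^{\rho\lambda}a^{y-w}\lambda^{-w}(y)_w$. If $Y\sim\mathrm{Poisson}(a\lambda)$, then $E[L_vL_w]=EL_w(v+Y)$. The identities

$$(v+Y)_w=\sum_k\binom wk(v)_k(Y)_{w-k},\qquad E[a^Y(Y)_l]=e^{-a\rho\lambda}(a^2\lambda)^l$$

give

$$E[L_vL_w]=e^{\rho^2\lambda}\sum_k\frac{(v)_k(w)_k}{k!\,\lambda^k}\,a^{v+w-2k}.$$

If $vw=0$, the claim follows from $a\le e^{-\rho}$. Otherwise, define $g_v(k)=(v)_kv^{-k}a^{v-k}e^{\rho v}$, and let $E_t$ denote expectation for $Y\sim\mathrm{Poisson}(t)$. The last display becomes

$$E[L_vL_w]=e^{(v-\rho\lambda)(w-\rho\lambda)/\lambda}\,E_{vw/\lambda}[g_v(Y)g_w(Y)].$$

By Cauchy–Schwarz, it suffices to show that $\Gamma(t):=E_tg_v(Y)^2\le1+36\rho^2$ for all $t\ge0$ and $v\ge1$. For $v=1$, we have $\Gamma(t)=e^{2\rho-t}(a^2+t)\le e^{\rho^2}$.

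Let $v\ge2$. Since $\Gamma(0)\le1$ and $\Gamma(\infty)=0$, we may assume that $t>0$ maximizes $\Gamma$. Let $\tilde E$ refer to the $\mathrm{Poisson}(t)$ law reweighted by $g_v^2/\Gamma(t)$, which is supported on $\{0,\dots,v\}$. The first- and second-order conditions for $\log\Gamma$, as a function of $\log t$, are

$$\tilde EY=t,\qquad\widetilde{\operatorname{Var}}\,Y\le t.$$

In particular, $t\le v$. The recursion $g_v(k+1)=g_v(k)(v-k)/(av)$ gives $\tilde EY=t\,\tilde E(v-Y)^2/(av)^2$. Thus $(av)^2=(v-t)^2+\widetilde{\operatorname{Var}}\,Y$, and so

$$0\le(t-\rho v)(av+v-t)\le t.$$

It follows that $0\le t-\rho v\le t/(av)$. Since $av\ge7/4$, this implies $t\le7\rho v/3$ and $t/(av)\le3\rho$. Consequently $\tilde E(Y-\rho v)^2\le t+(t-\rho v)^2\le2t$.

The Poisson variance inequality and the recursion now give

$$\operatorname{Var}_tg_v(Y)\le\frac{t\,\Gamma(t)\,\tilde E(Y-\rho v)^2}{(av)^2}\le18\rho^2\,\Gamma(t).$$

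Finally, $E_tg_v(Y)=e^{\rho v-t}(a+t/v)^v\le1$. Hence $\Gamma(t)\le(1-18\rho^2)^{-1}\le1+36\rho^2$. $\square$

### A.3. Proof of Theorem 2.

Put $\eta=\varepsilon+\rho\sqrt J$, $\theta=4\eta$ and $b_0=(\delta/4)^4$. Choose $\beta\in(0,1)$, depending only on $\delta$, so that $\kappa=6\sqrt\beta$ satisfies

$$(8+7/b_0)\sqrt\kappa\le\tfrac14.$$

The left side of the theorem is at most 2, so we may assume $\theta\le\beta/2$. Then $\rho\le\eta\le1/8$, and $m=\lfloor\beta/\theta\rfloor$ satisfies $m\ge2$ and $1/m\le C\eta$.

Let $\mathcal H$ be the space of functions that are constant on cells and satisfy $F_s(f)=0$ for every $s$. For a scenario drawn from $Q$, let $V_j$ be its number of entries in cell $j$. Define $\xi\in\mathcal H$ to equal $V_j/\lambda_j-\rho$ on cell $j$. Then $D(f)=\langle f,\xi\rangle$ for $f\in\mathcal H$. Set

$$M(f)=E_Qe^{\langle f,\xi\rangle},\qquad\Phi(f)=E_Q\cosh\langle f,\xi\rangle-1,$$

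$$\mathcal K=\big\{f\in\mathcal H:\ \Phi(f)\le\theta,\ \ \|f\|^2\le\sqrt J,\ \ NF(f^4)\le b_0\big\}.$$

The set $\mathcal K$ is closed, convex and symmetric. Since every $\lambda_j\ge1$, its members satisfy $\|f\|_\infty\le\delta/4$. We will twice use the elementary inequality

$$e^y\le1+y+2(\cosh y-1).\tag{5}$$

**Step 1: a stopped walk.** Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, and let $\tau_1,\dots,\tau_m$ be independent fair signs. Put $\Lambda_k=\sum_{i\le k}\tau_i\xi_i$.

Follow the polygonal path through $\Lambda_0=0,\Lambda_1,\dots,\Lambda_m$, and stop it when one of the three constraints defining $\mathcal K$ first holds with equality. Let $W$ be the stopping point, or $\Lambda_m$ if the path is never stopped. Then $W\in\mathcal K$, and $W$ has the same law as $-W$.

Fix $f\in\mathcal K$ and let $Y=\langle f,\Lambda_m\rangle$. Then

$$E\cosh Y=(1+\Phi(f))^m\le e^\beta\le1+2\beta,$$

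so $E|Y|\le2\sqrt\beta$. Moreover $\langle f,W\rangle\le\max_{0\le k\le m}\langle f,\Lambda_k\rangle$. Lévy's inequality and (5) give

$$E\big(e^{\langle f,W\rangle}-1\big)_+\le E\big(e^{|Y|}-1\big)\le2\sqrt\beta+4\beta\le\kappa.$$

An independent copy $W'$ of $W$ lies in $\mathcal K$, so we may take $f=W'$. This yields

$$E\big(e^{\langle W,W'\rangle}-1\big)_+\le\kappa.\tag{6}$$

**Step 2: the path is stopped with probability at most $1/4$.** By (6) and symmetry, $E\langle W,W'\rangle^k\le2\kappa\,k!$ for $k=2,4$. Let $w_j$ be $\sqrt{\lambda_j}$ times the value of $W$ on cell $j$. Expanding the power gives

$$E\langle W,W'\rangle^k=\sum_{j_1,\dots,j_k}\big(E[w_{j_1}\cdots w_{j_k}]\big)^2\ge\sum_j\big(Ew_j^k\big)^2.$$

By Cauchy–Schwarz and $\sum_j\lambda_j^{-2}\le1$,

$$E\|W\|^2=\sum_jEw_j^2\le2\sqrt{\kappa J},\qquad E\,NF(W^4)=\sum_j\frac{Ew_j^4}{\lambda_j}\le7\sqrt\kappa.$$

So the second and third constraints hold with equality at $W$ with probabilities at most $2\sqrt\kappa$ and $7\sqrt\kappa/b_0$.

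For the first constraint, let $A=\{M(W)\ge1+\theta\}$. By symmetry, $P(\Phi(W)=\theta)\le2P(A)$. On $A$, (4) gives

$$p(G^W)/p\ge(1+4\eta)e^{-\eta}>1+\varepsilon,$$

and therefore $E_{G^W}\phi\ge E_F\phi+1/3$.

Let $\tilde G^W$ have densities $1+W$ relative to $F$. In stream $s$, the densities of $G^W$ and $\tilde G^W$ differ by at most $W^2+2F_s(W^2)$, and $1+W\ge3/4$. Thus $\chi^2(G_s^W\|\tilde G_s^W)\le12F_s(W^4)$. The two laws of the data have Kullback–Leibler divergence at most $12b_0$, and so total variation distance at most $\sqrt{6b_0}<1/6$. Hence, on $A$,

$$E_{\tilde G^W}\phi\ge E_F\phi+\tfrac16.$$

If $P(A)>0$, form the mixture $P_A=E[P_{\tilde G^W}\mid A]$. Let $A'$ be the corresponding event for $W'$. By (6),

$$1+\chi^2(P_A\|P_F)=E\Big[\prod_s\big(1+F_s(WW')\big)^N\,\Big|\,A\cap A'\Big]\le E\big[e^{\langle W,W'\rangle}\mid A\cap A'\big]\le1+\frac\kappa{P(A)^2}.$$

Since $\mathrm{TV}(P_A,P_F)\ge1/6$, we get $P(A)\le3\sqrt\kappa$. The total probability of stopping is therefore at most $(8+7/b_0)\sqrt\kappa\le1/4$.

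**Step 3: one increment is small.** We claim that

$$Q(\xi\notin\mathcal K)\le\frac1m,\qquad E_Q[\Phi(\xi);\xi\in\mathcal K]\le\frac{3\theta}m.\tag{7}$$

Let $\nu$ be the first $k\le m$ for which at least one of $\Lambda_{k-1}\pm\xi_k$ lies outside $\mathcal K$, and let $\nu=m+1$ if there is none. The event $\{\nu=k\}$ does not depend on $\tau_k$. Given this event, $\Lambda_k\notin\mathcal K$ with probability at least $1/2$. Step 2 therefore implies $P(\nu\le m)\le1/2$.

The event $\{\nu\ge k\}$ is independent of $\xi_k$ and has probability at least $1/2$. By convexity and symmetry of $\mathcal K$, the conditions $\nu\ge k$ and $\xi_k\notin\mathcal K$ force $\nu=k$. Summing over $k$ gives $\frac m2Q(\xi\notin\mathcal K)\le\frac12$, which is the first claim.

For the second, the addition formula for $\cosh$ gives

$$\tfrac12\{\Phi(f+g)+\Phi(f-g)\}\ge\Phi(f)+\Phi(g).$$

The event $\{\nu>k\}$ does not depend on $\tau_k$, and $\Lambda_{\nu-1}\in\mathcal K$. Telescoping and averaging over the signs, we obtain

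$$\theta\ge E\Phi(\Lambda_{\nu-1})\ge\sum_{k=1}^mE[\Phi(\xi_k);\nu>k]\ge\sum_{k=1}^mE[\Phi(\xi_k);\xi_k\in\mathcal K,\ \nu\ge k]-\theta P(\nu\le m).$$

The right side is at least $\frac m2E_Q[\Phi(\xi);\xi\in\mathcal K]-\theta/2$. This proves (7).

Let $E_{\mathcal K}$ denote expectation when $\xi$ and $\xi'$ are independent and each is conditioned to lie in $\mathcal K$. For $f\in\mathcal H$ we have $\|f\|_\infty\le\|f\|$. Lemma 1 with $H=\{\xi\notin\mathcal K\}$ then gives $\|E_{\mathcal K}\xi\|\le C\eta$. By (5) and (7),

$$E_{\mathcal K}e^{\langle\xi,\xi'\rangle}\le1+\|E_{\mathcal K}\xi\|^2+8E_Q[\Phi(\xi);\xi\in\mathcal K]\le1+C\eta^2.\tag{8}$$

**Step 4: the planted counts are undetectable.** Let $R_0$ be the law of independent counts $\mathrm{Poisson}(\lambda_j)$. Let $R_1$ be the law of $V$ plus independent counts $\mathrm{Poisson}((1-\rho)\lambda_j)$. Define $R_{\mathcal K}$ in the same way, with $V$ conditioned on $\xi\in\mathcal K$. Lemma 2 and (8) give

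$$1+\chi^2(R_{\mathcal K}\|R_0)\le(1+36\rho^2)^JE_{\mathcal K}e^{\langle\xi,\xi'\rangle}\le1+C\eta^2.$$

Together with (7), this shows that $\mathrm{TV}(R_1,R_0)\le C\eta$.

It remains to fix the sample sizes. For $t=(t_1,\dots,t_d)$ with all $t_s\ge n$, let $\bar\Delta(t)$ be the total variation distance between the planted and ordinary cell counts when stream $s$ has $t_s$ observations. These two laws are $R_1$ and $R_0$ conditioned on the vector $T$ of stream totals being $t$.

The laws of $T$ under $R_1$ and $R_0$ are at distance at most $\mathrm{TV}(R_1,R_0)$. The triangle inequality therefore gives $E_{R_1}\bar\Delta(T)\le2\,\mathrm{TV}(R_1,R_0)$. Appending independent observations shows that $\bar\Delta$ is nonincreasing in each coordinate. Under $R_1$, the $T_s$ are independent with law $n+\mathrm{Poisson}(N-n)$, so all are at most $N$ with probability at least $2^{-d}$. Hence $\bar\Delta(N,\dots,N)\le C\eta$.

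Finally, $\bar U_N/p$ is the likelihood ratio of the labels and depends only on the counts. So $E_F|\bar U_N/p-1|=2\bar\Delta(N,\dots,N)$. $\square$

### A.4. Proof of Theorem 1.

Put $\eta=\varepsilon+r_N$, so that $\eta\ge\eta_0$. We may assume that $\eta$ is smaller than any fixed constant. In particular, $\rho\le1/8$ and $N\ge6d$.

We may also assume that every $F_s$ is uniform on $(0,1)$. Indeed, compose $h$ and $\phi$ with the quantile functions $F_s^{-1}$. This preserves monotonicity and the law of $U_N$. It also preserves (2), because a law with density within $1\pm\delta$ of the uniform density is mapped into $\mathcal N_\delta(F)$.

Let $k$ be the largest integer with $6d\sum_{i\le k}i^{2/3}\le N$. In each stream, divide $(0,1)$ into $2k$ consecutive *fine cells* of lengths

$$q_j=q_{2k+1-j}=\frac{j^{2/3}}{2\sum_{i\le k}i^{2/3}},\qquad1\le j\le k.$$

Then $3d\le Nq_1\le9d$. Since $\sum_jj^{-4/3}<4$, this partition satisfies $\sum_j\lambda_j^{-2}\le1$. So does every partition obtained by merging its cells.

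Define $h_0$ by rounding each entry down to the left endpoint of its fine cell and applying $h$. Set $h_0=0$ if any entry lies in the first cell. Then $h_0\le h$, and $h_0$ is monotone and depends only on the fine labels. Let $p_0$ be its expectation under $F$.

**Lemma 3 (Rounding).** $p_0\ge(1-C\eta_0)p$.

*Proof.* In each stream, let $\ell=\log(q_{j+1}/q_j)$ on cell $j<2k$, and let $\ell=0$ on the last cell. Let $H$ be the event that some entry of the scenario lies in a last cell. Lemma 1 gives $Q(H)\le C\eta_0$.

The increasing affine map from cell $j+1$ onto cell $j$ sends each point to at most its rounded value. Monotonicity and a change of variables give

$$p_0/p\ge E_Q\big[e^{\Pi(\ell)};H^c\big]\ge E_Q\big[1+D(\ell)+nF(\ell);H^c\big].$$

For $i\le k$, we have $|\ell|\le1/i$ on the $i$th cell from either end. Hence $\|\ell\|_*\le C$. In each stream, $\int(e^\ell-1)=q_{2k}-q_1=0$, which implies $nF(\ell)\ge-\rho\|\ell\|^2\ge-C\rho$. Lemma 1 gives $|E_Q[D(\ell);H^c]|\le C\eta_0$, and the claim follows. $\square$

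We may thus assume $p_0\ge p/2$. Let $Z$ be the average of $h_0/p_0$ over all placements. For a position $i$ of the data, let $Z_{-i}$ be the average over the placements that avoid $i$.

**Lemma 4 (Leave-one-out bound).** *Summing over all $dN$ positions,*

$$\sum_iE_F\big(\sqrt Z-\sqrt{Z_{-i}}\big)^2\le C\eta_0\log(eN).$$

*Proof.* It suffices to treat one row. Let $E^*$ refer to the planted model for $h_0$, whose data have density $Z$. Its scenario law is at most $2Q$. By Lemma 1, for every interval $A$ of length $|A|$ in this stream,

$$E^*\big(\Pi(A)-n|A|\big)^2\le C\eta_0(1+N|A|).\tag{9}$$

Let $\pi_i$ be the conditional probability, given the data, that position $i$ is planted. On $\{Z>0\}$ we have $(1-\pi_i)Z=(1-\rho)Z_{-i}$, and on $\{Z=0\}$ we have $Z_{-i}=0$. Since $(1-\sqrt y)^2\le(1-y)^2$,

$$\sum_iE_F\big(\sqrt Z-\sqrt{Z_{-i}}\big)^2\le(1-\rho)^{-2}E^*\sum_i(\pi_i-\rho)^2.\tag{10}$$

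If the observation at $i$ is at most the one at $j$, then $\pi_i\le\pi_j$. To see this, replace $i$ by $j$ in each placement that uses $i$ but not $j$. This is a bijection onto the placements that use $j$ but not $i$, and it does not decrease $h_0$.

Let $B_t$ and $B_t'$ count the planted entries among the $t$ largest and the $t$ smallest observations of the row. By the ordering just shown, the value of $\pi_i$ at the $t$th largest observation is at most $E^*[B_t\mid\text{data}]/t$. Its value at the $t$th smallest is at least $E^*[B'_t\mid\text{data}]/t$. Jensen's inequality gives

$$E^*\sum_i(\pi_i-\rho)^2\le\sum_{t=1}^N\frac{E^*(B_t-\rho t)_+^2+E^*(\rho t-B_t')_+^2}{t^2}.\tag{11}$$

Put $l=\lceil(1-\rho)t\rceil\le N-n$. Let $A$ be the interval above the $l$th largest unplanted observation, and let $A'$ be the interval below the $l$th smallest one. If $B_t>\rho t$, then fewer than $l$ of the $t$ largest observations are unplanted, so $B_t\le\Pi(A)$. If $B_t'<\rho t$, then at least $l$ of the $t$ smallest are unplanted, so $B'_t\ge\Pi(A')$. The numerator in (11) is therefore at most

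$$E^*(\Pi(A)-\rho t)^2+E^*(\Pi(A')-\rho t)^2.$$

Both intervals are independent of the scenario, and their lengths have the $\mathrm{Beta}(l,N-n+1-l)$ law. Thus $E^*|A|\le Ct/N$ and $E^*(|A|-t/N)^2\le Ct/N^2$, and likewise for $A'$. By (9), the numerator is at most $C(\eta_0+\rho^2)t\le C\eta_0t$. Summing over $t$ and using (10) completes the proof. $\square$

We now merge the fine cells. Let $\omega=\eta/\log(eN)$, and consider the grid points $q_1(1+\omega)^i\le1/2$, $i\ge0$. Retain $0$, $1/2$, and the endpoints of every closed fine cell in $[0,1/2]$ that contains a grid point. Retain also their reflections about $1/2$. Using these cut points in each stream gives a partition with

$$J\le C\omega^{-1}\log(eN)$$

cells. A resulting cell $(u,v)\subset(0,1/2)$ that is not a single fine cell has $u\ge q_1$ and no grid point in its interior, so $v\le(1+\omega)u$. By reflection, every cell $(u,v)$ that is not a single fine cell satisfies

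$$v-u\le2\omega\,u(1-v).\tag{12}$$

From now on, labels refer to this merged partition. Let $g$ be nondecreasing on $(0,1)$ and constant on fine cells, and let $X$ be uniform. We claim that

$$E\operatorname{Var}\big(g(X)\mid\text{label of }X\big)\le2\omega\operatorname{Var}g(X).\tag{13}$$

Write $g$ as a constant plus a nonnegative combination of the steps $I(x\ge y)$. Steps at $y\le y'$ have covariance $y(1-y')\ge0$. Keeping only the pairs of steps interior to the same cell gives

$$\operatorname{Var}g(X)\ge\sum_{(u,v)}u(1-v)\,o_{u,v}^2,$$

where $o_{u,v}$ is the oscillation of $g$ on $(u,v)$. The left side of (13) is at most $\sum(v-u)o_{u,v}^2$, and the oscillation vanishes on single fine cells. So (12) proves (13).

Given the labels, the observations are independent. In each observation, $\sqrt Z$ is nondecreasing and constant on fine cells. The Efron–Stein inequality, applied conditionally, and (13) give

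$$E_F\operatorname{Var}\big(\sqrt Z\mid\text{labels}\big)\le2\omega\sum_iE_F\operatorname{Var}_i\sqrt Z\le2\omega\sum_iE_F\big(\sqrt Z-\sqrt{Z_{-i}}\big)^2\le C\eta^2.$$

The second inequality holds because $Z_{-i}$ does not depend on observation $i$. The third is Lemma 4.

Let $Y=E_F[\sqrt Z\mid\text{labels}]$ and $\bar Z=E_F[Z\mid\text{labels}]$. Since $E_FZ=1$,

$$E_F|Z-\bar Z|\le2E_F|Z-Y^2|\le4\big\{E_F(\sqrt Z-Y)^2\big\}^{1/2}\le C\eta.$$

Also $E_F|U_N-p_0Z|=p-p_0$. By Lemma 3,

$$E_F|U_N-\bar U_N|\le2(p-p_0)+p_0E_F|Z-\bar Z|\le C\eta p.$$

Finally, $\rho\sqrt J\le C\rho\log(eN)/\sqrt\eta=Cr_N^{3/2}/\sqrt\eta\le C\eta$. Theorem 2, applied to the original system $h$, gives $E_F|\bar U_N/p-1|\le C\eta$. The triangle inequality completes the proof. $\square$

### A.5. Proof of Theorem 3.

By (1), statement 3 implies statement 2, which implies statement 1.

Assume statement 1. Fix a member $(F_k)$ and a corresponding $\delta$, and put $t_k=\min\{\varepsilon_{N_k}(F_k)/5,\,1/2\}$. If $t_k>0$, then by (3) there is a $G_k\in\mathcal N_\delta(F_k)$ under which the estimator has relative error above $t_k$ with probability greater than $1/3$. If $t_k=0$, take $G_k=F_k$.

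Since $(G_k)\in\mathcal C$, we must have $t_k=o(1)$, or $t_k=O(a_k)$ in the version with rates. The same then holds for $\varepsilon_{N_k}(F_k)$, and Theorem 1 gives statement 3. $\square$

### A.6. Proof of Theorem 4.

Normalize so that $\mu=0$ and $\sigma=1$. Let $f(x)$ be $x$ clipped to $[-\sqrt N,\sqrt N]$. Then $\|f\|_*\le2\sqrt N$ and $|F(f)|\le N^{-1/2}$.

Let $H$ be the event that some input exceeds $\sqrt N$. Chebyshev's inequality and Lemma 1 give $Q(H)\le C\eta_0$. On $H^c$, a failure scenario satisfies $D(f)\ge\gamma-n/\sqrt N$. By Lemma 1,

$$\big(\gamma/\sqrt N-\rho\big)Q(H^c)\le C\eta_0.$$

Considering the cases $Q(H)\ge1/2$ and $Q(H)<1/2$, we obtain $\varepsilon+\rho\ge c\min\{1,\gamma/\sqrt N\}$.

Since $\gamma/\sqrt N\ge\sqrt\rho$, the term $\rho$ can be absorbed when $N\ge C_0n$, for a large integer constant $C_0$. For smaller $N$, a test may discard observations, so $\varepsilon_N(F)\ge\varepsilon_{C_0n}(F)\ge c$. This proves the first claim.

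Next, $\log(eN)\le\log(en)\log(e/\rho)$, so

$$r_N\le C\sqrt\rho\,(\log en)^{2/3}\le C\gamma/\sqrt N.$$

Thus $\min\{1,r_N\}\le C\varepsilon_N(F)$. The second claim follows from Theorem 1 and $\Delta_N\le1$. $\square$

### A.7. Proof of Theorem 5.

For positive integers $a$, $J$ and a large integer $B$, put

$$N=B^{2J+2},\qquad u_j=B^{2j}/N,\qquad k_j=aB^j,\qquad n=k_J.$$

Take the monotone system

$$h(x)=\frac pJ\sum_{j=1}^Ju_j^{-k_j}\prod_{i\le k_j}I(x_i>1-u_j),$$

with $p>0$ small enough that $h\le1$. Let $Y_j$ count the observations above $1-u_j$, and define

$$z_j(G)=B^j\left(\frac{G((1-u_j,1))}{u_j}-1\right),\qquad\hat z_j=z_j(\hat F_N)=\frac{Y_j-B^{2j}}{B^j}.$$

Then

$$\frac{p(G)}p=\frac1J\sum_j\left(1+\frac{z_j(G)}{B^j}\right)^{aB^j},\qquad\frac{U_N}p=\frac1J\sum_j\frac{(Y_j)_{k_j}}{(N)_{k_j}\,u_j^{k_j}}.$$

Let $B\to\infty$ with $a$ and $J$ fixed, so that $r_N\to0$. Under $F$, the vector $\hat z$ converges in law to a standard normal vector $\zeta\in\mathbb R^J$. Moreover, $(Y_j)_{k_j}/Y_j^{k_j}\to e^{-a^2/2}$ in probability, and $(N)_{k_j}/N^{k_j}\to1$. With $T(z)=J^{-1}\sum_je^{az_j}$, it follows that

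$$p(\hat F_N)/p\Rightarrow T(\zeta),\qquad\Delta_N(F)=E_F(1-U_N/p)_+\to E\big(1-e^{-a^2/2}T(\zeta)\big)_+.\tag{14}$$

Any sequence $G_B\in\mathcal N_\delta(F)$ has a subsequence along which $z(G_B)\to z\in[-\infty,\infty]^J$. Along it, $p(G_B)/p\to T(z)$. Also $\hat z\Rightarrow z+\zeta$ under $G_B$. For the finite coordinates this is the central limit theorem, and for the infinite ones it follows from $\operatorname{Var}\hat z_j\le2$. It therefore suffices to establish the claims for these limits, with strict inequalities that are uniform in $z$, and then take $B$ large.

*(a)* Fix $a$ with $e^{a^2/2}>1/t$, and let $J\to\infty$. The law of large numbers gives $T(\zeta)\to e^{a^2/2}$. By (14), the claims about $\Delta_N$ and the plug-in estimator follow.

To bound $\varepsilon_N(F)$, use the test that rejects when

$$\max_j\hat z_j>\frac{\log J}{8a}\qquad\text{or}\qquad e^{-a^2/2}T(\hat z)>1+\frac t2.$$

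At $z=0$, its limiting rejection probability tends to zero as $J\to\infty$. Now suppose $T(z)\ge1+t$. If $\max_jz_j>(\log J)/(4a)$, the first condition holds with probability tending to one. Otherwise, $e^{-a^2/2}T(z+\zeta)$ has mean $T(z)$ and variance at most $e^{a^2}J^{-1/2}$, so the second condition does. Both statements are uniform in $z$. Hence $t$ is an attainable margin for large $J$ and then large $B$.

*(b)* Take $a=\lceil(\log J)^{3/4}\rceil$ and let $J\to\infty$. Since $\max_j\zeta_j=O_P(\sqrt{\log J})$, we have $e^{-a^2/2}T(\zeta)\to0$ in probability. The limit of $\Delta_N$ in (14) therefore tends to one.

Suppose $\mathrm{TV}(P_{G_B},P_F)\le1-t$ along the subsequence. Total variation is lower semicontinuous under weak convergence, so $z$ is finite and $\|z\|_2\le R$ for some $R=R(t)$. Consequently

$$|T(z)-1|\le\frac{ae^{aR}}J\sum_j|z_j|\le\frac{aRe^{aR}}{\sqrt J}\longrightarrow0.$$

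Taking $J$ and then $B$ large proves (b). $\square$
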